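# On the slowest Riccati contraction allowed by uniform controllability and observability bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati recursion of time-varying linear-quadratic control with $n$ states is studied under one hypothesis: at every instant, the $n$ largest singular values of the product of the $d$-step observability and controllability matrices lie in $[a,b]$, with $a>0$. The state matrices may be singular or unbounded, and the number of inputs is unrestricted. The smallest possible exponent of Riemannian contraction per $d$ steps is shown to be asymptotic to $2a/(1+b^2h^2)$ as $n$, $d$ and $b/a$ tend to infinity. Here $h$ is an explicit function that passes from $2n$ to $\pi^{-1}\log d$ as $n/\log d$ increases. Stationary problems attain this worst case asymptotically. There are also single-input stationary problems whose Gramians both tend to the identity as $d\to\infty$, but whose exponent is of order $n^{-2}$.

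## I. Introduction

The setting is the discrete-time linear-quadratic (LQ) problem
$$\min_{u}\ \sum_{k\ge0}x_k'Q_kx_k+u_k'R_ku_k,\qquad x_{k+1}=A_kx_k+B_ku_k, \tag{1}$$
with $x_0\in\mathbb R^n$ given, $Q_k\succeq0$ and $R_k\succ0$. Its cost-to-go matrices obey $P_k=\mathcal R_k(P_{k+1})$, where
$$\mathcal R_k(P):=Q_k+A_k'P\,(I+B_kR_k^{-1}B_k'P)^{-1}A_k. \tag{2}$$
A receding-horizon controller starts this recursion from a guessed terminal penalty. The horizon it needs depends on how quickly the guess is forgotten.

In [1], Sun and Cantoni build on [2] to show that $d$ iterations of (2) contract the Riemannian metric strictly. They assume that the $A_k$ are non-singular and that the $d$-step controllability and observability matrices have full rank. Their rate involves these two matrices, and also the transition matrix and the input-output matrix of the window. Related block arguments appear in [3] for stationary filtering, and in [4] for time-varying filtering in the Thompson metric. Sharper coefficients for a given Riccati map are found in [5], [6]. These results do not determine what rate follows from bounds on controllability and observability alone.

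Gramian estimates for Riccati equations go back to Kalman and Bucy; see [7], [8] for corrected forms. In [8], both Gramians are referred to the same end of one window, which brings in the inverse transition matrix. That hypothesis differs from the one used below. In [9], the analogous worst-case question is answered, up to a dimension-dependent factor, for persistently excited gradient flows. Logarithmic losses caused by triangular truncation are known for relaxation methods [10].

Here the worst case is determined with its leading constant. Define
$$\theta(\beta):=\sum_{j\in\mathbb Z}\operatorname{sech}(j\beta),\qquad h=h(n,d):=\frac{2n}{\theta\big(\frac{\log d}{2n}\big)}. \tag{3}$$
Suppose that the $d$-step Hankel singular values lie in $[a,b]$ at every instant. As $n,d\to\infty$, the contraction exponent per $d$ steps is at least $(1-o(1))\,2a/(1+b^2h^2)$. Stationary examples that satisfy the assumptions of [1] match this value when also $b/a\to\infty$. They match its order for every fixed ratio $b/a>1$.

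The main step bounds the gain of a time-varying system by its Hankel singular values. For stable stationary systems, the gain is at most twice their sum [11], [12]. In the time-varying versions [13], [14], the singular values of the (generalized) Gramians must be constant or monotone, or a factor is paid for their variation. No such factor appears below, and the finite window is accounted for by (3).

Section II reduces contraction to a gain estimate, which is established in Section III. The matching examples are in Section IV, and Section V notes what remains open.

*Notation.* A prime denotes transposition, a dot denotes the derivative of a function of one variable, and $\oplus$ denotes the direct sum. The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The positive definite $n\times n$ matrices form $\mathbb S^n_{++}$. Constants implied by $O(\cdot)$ are absolute.

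## II. Contraction across consecutive windows

In this section, the lifting of [1] is regrouped so that the transition matrix drops out of the rate. The data are taken to be defined for all $k\in\mathbb Z$. Fix $d\in\mathbb N$, and let $\Phi(k,l):=A_{k-1}\cdots A_l$, with $\Phi(k,k)=I$. Define the block row and block column
$$\Gamma_k:=\big[\Phi(k,l+1)B_lR_l^{-1/2}\big]_{l=k-d}^{k-1},\qquad \Xi_k:=\big[Q_i^{1/2}\Phi(i,k)\big]_{i=k}^{k+d-1}.$$
The Gramians are $\Gamma_k\Gamma_k'$ and $\Xi_k'\Xi_k$. Put $M_{il}:=Q_i^{1/2}\Phi(i,l+1)B_lR_l^{-1/2}$ for $i>l$, and $M_{il}:=0$ otherwise. The Hankel matrix at time $k$ and the feedthrough matrix of window $t$ are
$$H_k:=\Xi_k\Gamma_k=[M_{il}]_{k-d\le l<k\le i<k+d},\qquad \Delta_t:=[M_{il}]_{dt\le i,l<d(t+1)}.$$

**Assumption 1.** For all $k$, $\ 0<a\le\sigma_n(H_k)\le\sigma_1(H_k)\le b$.

This is a quantitative form of [1, Assumption 2], imposed at every instant rather than at multiples of $d$. It does not depend on the state coordinates. It holds whenever both Gramians lie between $aI$ and $bI$.

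**Lemma 1** ([1]). For $P\in\mathbb S^n_{++}$,
$$\mathcal R_{dt}\circ\cdots\circ\mathcal R_{d(t+1)-1}(P)=\tilde Q_t+\tilde A_t'(P^{-1}+\tilde G_t)^{-1}\tilde A_t,$$
where $\tilde A_t$ does not depend on $P$, and
$$\tilde Q_t=\Xi_{dt}'(I+\Delta_t\Delta_t')^{-1}\Xi_{dt},\qquad \tilde G_t=\Gamma_{d(t+1)}(I+\Delta_t'\Delta_t)^{-1}\Gamma_{d(t+1)}'.$$

*Proof.* The argument is recalled to show that invertibility of $A_k$ is not needed. With indices omitted, the quadratic form of the left side at $x$ is
$$\min_u\ |u|^2+|\Xi x+\Delta u|^2+(\Phi x+\Gamma u)'P(\Phi x+\Gamma u).$$
Substitute $u=\tilde u-(I+\Delta'\Delta)^{-1}\Delta'\Xi x$ and minimize over $\tilde u$. This gives the formula, with $\tilde A=\Phi-\Gamma(I+\Delta'\Delta)^{-1}\Delta'\Xi$. ∎

Under Assumption 1, both $\tilde Q_t$ and $\tilde G_t$ are positive definite. The Riemannian distance $\delta(X,Y):=\|\log(Y^{-1/2}XY^{-1/2})\|_F$ is the path metric for the norm $\|Z^{-1/2}VZ^{-1/2}\|_F$ on tangent vectors $V$ at $Z\in\mathbb S^n_{++}$.

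**Definition 1.** Let $L_N$ be the Lipschitz constant of $\mathcal R_0\circ\cdots\circ\mathcal R_{Nd-1}$ on $(\mathbb S^n_{++},\delta)$. The *contraction exponent* is
$$\lambda:=\liminf_{N\to\infty}\,(-N^{-1}\log L_N).$$
Its infimum over all problems that satisfy Assumption 1, with any number of inputs, is $\Lambda(n,d,a,b)$.

The next estimate is of the Birkhoff type found in [5], [6].

**Lemma 2.** Let $G\succ0$, $s\ge0$, $Q\succeq s^2G^{-1}$ and $Q+A'A\succ0$. Then $Z\mapsto Q+A'ZA$ is non-expansive for $\delta$, and
$$\mathcal S(Z):=\big((Q+A'ZA)^{-1}+G\big)^{-1}$$
has Lipschitz constant at most $\rho:=e^{-2\operatorname{arsinh}s}$.

*Proof.* Suppose that a map $\mathcal M$ has derivative $V\mapsto L'VL$ at $Z$, with $L'ZL\preceq c\,\mathcal M(Z)$. Then $\|Z^{1/2}L\,\mathcal M(Z)^{-1/2}\|_2^2\le c$, so tangent norms are multiplied by at most $c$. Taking $L=A$ and $c=1$ proves the first claim.

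Congruences are isometries, so for the second claim assume $G=I$. With $P=Q+A'ZA$, one has $\mathcal S(Z)=P(I+P)^{-1}$ and $L=A(I+P)^{-1}$. Hence
$$L'ZL\preceq(P-s^2I)(I+P)^{-2}\preceq\rho\,\mathcal S(Z).$$
The last step holds because $\rho p(1+p)-p+s^2=(\sqrt\rho\,p-s)^2$ for every real $p$. ∎

**Proposition 1.** Suppose that Assumption 1 holds and $\|\Delta_t\|_2\le\gamma$ for all $t$. Then, for all $N\ge1$,
$$L_N\le\exp\Big(-2(N-1)\operatorname{arsinh}\frac{a}{1+\gamma^2}\Big). \tag{4}$$

*Proof.* Let $\mathcal S_t$ be the map of Lemma 2 for $(Q,A,G)=(\tilde Q_t,\tilde A_t,\tilde G_{t-1})$. By Lemma 1,
$$\tilde Q_t\succeq\frac{\Xi_{dt}'\Xi_{dt}}{1+\gamma^2},\qquad \tilde G_{t-1}\succeq\frac{\Gamma_{dt}\Gamma_{dt}'}{1+\gamma^2}.$$
So Lemma 2 applies with $s=a/(1+\gamma^2)$. The composition of $N$ windows consists of $P\mapsto(P^{-1}+\tilde G_{N-1})^{-1}$, then $\mathcal S_1\circ\cdots\circ\mathcal S_{N-1}$, then $Z\mapsto\tilde Q_0+\tilde A_0'Z\tilde A_0$. The first and last of these are non-expansive, again by Lemma 2. ∎

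**Remark 1.** For $n=d=1$ and $B_k=Q_k=R_k=1$, the factor in [1, Theorem 1] is $A_k^2/(1+A_k^2)$, which can be arbitrarily close to one. In contrast, (4) gives the factor $(\sqrt2-1)^2$ for every step after the first.

## III. Bounding the lifted feedthrough

From here on, $d\ge2$. Let $\Delta$ be any real, strictly lower block-triangular matrix, with block indices $0,\dots,d-1$. Its *corner* $J_k$ is the submatrix with block rows $i\ge k$ and block columns $l<k$. Each corner of $\Delta_t$ is a submatrix of some $H_k$, so it suffices to bound $\|\Delta\|_2$ in terms of corners.

The approach is to embed $\Delta u$ in a bounded rational family, and then to differentiate that family. Culiuc and Treil [15] use a related combination of a one-parameter family and a polynomial inequality for matrix Carleson embeddings.

Given a real unit vector $u=(u_0,\dots,u_{d-1})$, let $u^k:=(u_0,\dots,u_{k-1})$. Define $F_k(z)$ as the first block of $zJ_k(I+z^2J_k'J_k)^{-1}u^k$, with $F_0:=0$, and put $F:=(F_0,\dots,F_{d-1})$. The singular value decomposition gives
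$$F_k(z)=\sum_{j=1}^{\operatorname{rank}J_k}\frac{z\sigma_j}{1+z^2\sigma_j^2}\,\xi_j,\qquad\sigma_j=\sigma_j(J_k), \tag{5}$$
for real vectors $\xi_j$ that depend on $k$ and satisfy $|\xi_j|\le1$.

**Lemma 3.** $\dot F(0)=\Delta u$, and $|F(z)|\le1$ for all real $z$.

*Proof.* The first block of $J_ku^k$ is $(\Delta u)_k$, which gives the derivative. For real $z$, let
$$V_k:=\min_w\ |u^k-w|^2+z^2|J_kw|^2,$$
so that $V_0=V_d=0$. The minimizer is $w_k=(I+z^2J_k'J_k)^{-1}u^k$. Use $(w_k,0)$ as a candidate for $V_{k+1}$. Since $J_{k+1}(w_k,0)$ is $J_kw_k$ with its first block deleted,
$$V_{k+1}\le V_k+|u_k|^2-|F_k(z)|^2.$$
Summing over $k$ completes the proof. ∎

**Proposition 2.** Suppose that every corner has rank at most $n$, and that $\sigma_j(J_k)\le b_j$ for all $k$ and $j\le n$, where $b_j>0$. Then $\|\Delta\|_2\le2\sum_{j=1}^nb_j$.

*Proof.* Multiply each $F_k$ by
$$\prod_{j=1}^n\frac{1+z^2\sigma_j(J_k)^2}{1+z^2b_j^2},$$
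where missing singular values count as zero. This factor equals one at $z=0$ and lies in $(0,1]$ for real $z$. Pair the resulting vector with a real unit vector $y$. By (5) and Lemma 3, this yields
$$f(z)=\frac{p(z)}{\prod_j(1+z^2b_j^2)},\qquad \deg p\le2n-1, \tag{6}$$
with $|f|\le1$ on $\mathbb R$, $f(0)=0$ and $\dot f(0)=y'\Delta u$.

The bound $\dot f(0)\le2\sum_jb_j$ is a case of Bernstein's inequality for rational functions [16], and has a short proof. Suppose that it fails. After a slight scaling, also $|f|<1$ on $\mathbb R$. Let $\varphi(z):=2\sum_j\arctan(b_jz)$. Then $\sin\varphi$ has the form (6), and equals $\pm1$ alternately at $2n$ real points.

The difference $\sin\varphi-f$ vanishes in each of the $2n-1$ intervals between these points. It vanishes at least three times in the middle interval, because its derivative at zero is negative. A non-zero function of the form (6) cannot have $2n+1$ zeros. ∎

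For $n=1$, Proposition 2 is the weighted Hardy inequality [17].

To bring in the window length, note that Poisson summation gives
$$\sum_{j\in\mathbb Z}\operatorname{sech}(j\beta)e^{\mathrm ij\xi}=\frac\pi\beta\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\xi+2\pi l)}{2\beta}. \tag{7}$$
Together with an integral comparison, this shows that $\max\{1,\pi/\beta\}\le\theta(\beta)\le1+\pi/\beta$. Therefore,
$$\Big(\frac1{2n}+\frac\pi{\log d}\Big)^{-1}\le h\le\min\Big\{2n,\frac{\log d}\pi\Big\}. \tag{8}$$

**Proposition 3.** There is an absolute constant $c_*$ with the following property. If every corner has rank at most $n$ and norm at most $b$, then $\|\Delta\|_2\le b\,(h+c_*\sqrt h)$.

Appendix A contains the proof.

**Theorem 1.** Under Assumption 1, let $b_j:=\sup_k\sigma_j(H_k)$ and
$$\gamma:=\min\Big\{2\sum_{j=1}^nb_j,\ \ b\,(h+c_*\sqrt h)\Big\}.$$
Then (4) holds, and so $\lambda\ge2\operatorname{arsinh}\big(a/(1+\gamma^2)\big)$.

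*Proof.* Each $H_k$ has rank $n$, and passing to a submatrix does not increase singular values. Propositions 2 and 3 give $\|\Delta_t\|_2\le\gamma$, so Proposition 1 applies. ∎

## IV. Examples

The examples combine one slow mode with many faster stable modes. The faster modes have geometrically spaced time constants, as in the classical examples for tightness of the twice-the-sum bound [11], [12]. See [18] for the link between Hankel operators with this structure and elliptic functions. On the time scale of the window, the faster modes act as a large direct feedthrough, which masks the slow mode.

A controllable and observable stationary problem has a fixed point $P\succ0$ of (2) and a stable optimal closed-loop matrix $A_{\rm cl}$. The derivative of (2) at $P$ is $V\mapsto A_{\rm cl}'VA_{\rm cl}$. Hence, if $A_{\rm cl}$ has an eigenvalue in $[r,1)$, with $r>0$, then
$$\lambda\le-2d\log r. \tag{9}$$

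**Lemma 4.** Let $p_1,\dots,p_m\in(0,1)$ be distinct, let $D,w_0,\dots,w_m>0$, and put $f(z):=\sum_{j=1}^mw_j/(z-p_j)$. Define $r\in(0,1)$ by $r^{-1}-r=2w_0/(1+D^2)$. Suppose that $r>\max_{j\ge1}p_j$ and $f(1/r)\ge D$, and set
$$p_0:=r+w_0\,\frac{1+f(1/r)}{1+f(r)f(1/r)}. \tag{10}$$
Then the stationary problem
$$A=\operatorname{diag}(p_0,\dots,p_m),\quad B=(\sqrt{w_0},\dots,\sqrt{w_m})',\quad Q=BB',\quad R=1$$
is controllable and observable, and $A_{\rm cl}$ has an eigenvalue in $[r,1)$.

*Proof.* The $p_j$ are distinct and the entries of $B$ are non-zero, which gives the first claim. Let $\mathcal G(z):=w_0/(z-p_0)+f(z)$. The standard return-difference identity (see [19] for its filtering form) reads
$$\det(zI-A)\det(z^{-1}I-A)\big(1+\mathcal G(z)\mathcal G(z^{-1})\big)=(1+B'PB)\det(zI-A_{\rm cl})\det(z^{-1}I-A_{\rm cl}).$$
Since $A_{\rm cl}$ is stable, it suffices to find a zero in $[r,1)$ of
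$$\chi(z):=(z-p_0)(z^{-1}-p_0)+\big(w_0+(z-p_0)f(z)\big)\big(w_0+(z^{-1}-p_0)f(z^{-1})\big).$$
This function is continuous on $[r,1]$, and $\chi(1)>0$. Write $D_1=f(r)$, $D_2=f(1/r)$ and $\Pi=1+D_1D_2$, and note that $D_1\ge D_2\ge D$. Expansion gives
$$\Pi\chi(r)=\big(\Pi(r-p_0)+w_0D_2\big)\big(\Pi(r^{-1}-p_0)+w_0D_1\big)+w_0^2.$$
By (10), the first factor equals $-w_0$. The second equals $\Pi(r^{-1}-r)-w_0+w_0(D_1-D_2)$, which is at least $w_0$. Thus $\chi(r)\le0$. ∎

**Lemma 5.** Let $m\ge1$ and $c_0,\dots,c_m>0$, with $S:=2\sum_{j=1}^mc_j\ge c_0$. Let $\omega>0$, and let $\epsilon_1,\dots,\epsilon_m\in[\omega/d,1/\omega]$ be distinct. Put $\Sigma:=\operatorname{diag}(c_0,\dots,c_m)$ and
$$\eta:=\frac{c_0S}{1+S^2},\qquad\psi:=\frac{e^{2\eta}-1}{2\eta},\qquad T:=\Big[\frac{2\sqrt{\epsilon_i\epsilon_j}}{\epsilon_i+\epsilon_j}\Big]_{i,j=1}^m.$$
If $m/\omega$ is small enough, there is a stationary single-input problem with $m+1$ states, rank-one $Q$ and diagonal $A=I+o(1)$, for which
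$$\Xi_k'\Xi_k=\Gamma_k\Gamma_k'=\Sigma^{1/2}\big((\psi\oplus T)+o(1)\big)\Sigma^{1/2},\qquad\lambda\le(1+o(1))\frac{2c_0}{1+S^2}.$$
Each $o(1)$ tends to zero in norm as $m/\omega\to0$, uniformly in the other parameters.

The proof is in Appendix B. A first consequence concerns fixed state dimension.

**Theorem 2.** Fix $n\ge2$ and $s_1\ge\dots\ge s_n>0$. For all large $d$, there is a stationary single-input problem with non-singular $A$ such that, as $d\to\infty$, both Gramians tend to $\operatorname{diag}(s_1,\dots,s_n)$ and
$$2\operatorname{arsinh}\frac{s_n}{1+4\big(\sum_{j\le n}s_j\big)^2}\le\liminf_{d\to\infty}\lambda\le\limsup_{d\to\infty}\lambda\le\frac{2s_n}{1+4\big(\sum_{j<n}s_j\big)^2}.$$

*Proof.* In Lemma 5, take $m=n-1$ and $\omega=d^{1/n}$, with $\epsilon_j=d^{-j/n}$ and $c_j=s_j$ for $1\le j\le m$. Then $T\to I$. The product $c_0\psi$ is continuous in $c_0$, tends to zero with $c_0$, and is at least $c_0$. So some $c_0\in(0,s_n]$ gives $c_0\psi=s_n$. After reordering the states, Lemma 5 gives the limit of the Gramians and the last inequality. The first inequality follows from Theorem 1. ∎

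The ratio of the outer bounds tends to one as $s_n/\sum_js_j\to0$. In particular, both Gramians can tend to the identity while $\lambda$ is close to $1/(2n^2)$ for large $n$. The main result treats $n$ and $d$ together.

**Theorem 3.** Let $h$ be given by (3).

(i) As $n$, $d$ and $b/a$ tend to infinity, at any relative speeds,
$$\Lambda(n,d,a,b)=(1+o(1))\,\frac{2a}{1+b^2h^2}.$$
The lower bound needs only $n,d\to\infty$, and is uniform over $0<a\le b$.

(ii) For each $\kappa_0\in(0,1)$, there are $C$ and $N_0$ such that, whenever $n,d\ge N_0$ and $0<a\le\kappa_0b$,
$$\frac{a}{1+b^2h^2}\le\Lambda(n,d,a,b)\le\frac{Ca}{1+b^2h^2}.$$

Both upper bounds are realized by stationary problems with non-singular diagonal $A$ and with both Gramians between $aI$ and $bI$.

*Proof.* By (8), $h\to\infty$ as $n,d\to\infty$. Also, $a/(1+b^2h^2)\le1/(2h)$. So Theorem 1 gives both lower bounds.

For the upper bounds, fix $\beta>0$ and $\varepsilon\in(0,1)$. Let $\theta_-(\beta)$ be the minimum of (7) over $\xi$. The right side of (7) shows that $\theta_-(\beta)>0$. The left side shows that $2-\theta(\beta)\le\theta_-(\beta)\le1$. Suppose that
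$$(1+\varepsilon)\,a\le(1-\varepsilon)\,b\,\theta_-(\beta)/\theta(\beta). \tag{11}$$
Apply Lemma 5 with
$$m=\min\Big\{n-1,\Big\lfloor\frac{(1-\varepsilon)\log d}{2\beta}\Big\rfloor\Big\},\qquad\omega=d^{\varepsilon/2},\qquad\epsilon_j=\omega^{-1}e^{-2\beta j},$$
$$c_0=(1+\varepsilon)a,\qquad c_1=\dots=c_m=(1-\varepsilon)b/\theta(\beta).$$
As $n,d\to\infty$, one has $m\to\infty$ and $m/\omega\to0$. By (11), $\eta\le c_0/S\le1/(2m)$, so $\psi\to1$.

The matrix $T=[\operatorname{sech}(\beta(i-j))]$ is Toeplitz with symbol (7). Its spectrum therefore lies in $[\theta_-(\beta),\theta(\beta)]$. It follows that the Gramians lie between $(1-o(1))(c_0\oplus c_1T)$ and $(1+o(1))(c_0\oplus c_1T)$. By (11), the spectrum of $c_0\oplus c_1T$ lies in $[(1+\varepsilon)a,(1-\varepsilon)b]$. So both Gramians are eventually between $aI$ and $bI$.

Append $n-m-1$ decoupled scalar states, each with its own input, and with $A=R=1$ and $B^2=Q=b/d$. Their Gramians equal $b$, and they cannot increase $\lambda$. Uniformly over the $a,b$ that satisfy (11), this gives
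$$\Lambda\le(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)^4}\cdot\frac{2a}{1+b^2h_\beta^2},\qquad h_\beta:=\frac{\min\{2n,\beta^{-1}\log d\}}{\theta(\beta)}. \tag{12}$$

For (ii), choose $\beta$ large and $\varepsilon$ small, so that $a\le\kappa_0b$ implies (11). By (8), $h_\beta/h$ is bounded below by a positive constant, and (12) gives the claim.

For (i), condition (11) eventually holds for any fixed $\beta$ and $\varepsilon$. It suffices to treat sequences along which $(\log d)/(2n)$ has a limit $\beta_*\in[0,\infty]$.

- If $0<\beta_*<\infty$, take $\beta=\beta_*$. Then $h_\beta/h\to1$.
- If $\beta_*=\infty$, then eventually $h_\beta/h\ge1/\theta(\beta)$. This tends to one as $\beta\to\infty$.
- If $\beta_*=0$, then eventually $h_\beta/h\ge\pi/(\beta\theta(\beta))\ge\pi/(\pi+\beta)$. This tends to one as $\beta\to0$.

Since $\varepsilon$ is arbitrary, (12) gives the upper bound in each case. ∎

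**Remark 2.** The examples satisfy both assumptions of [1], with $A$ arbitrarily close to $I$. Any valid contraction factor for their lifted operator is at least $e^{-\lambda}$. The obstruction (9) is an eigenvalue of the derivative at the fixed point. Thus the upper bounds on the exponent per $d$ steps persist for longer liftings, for other fixed Riemannian metrics, and for the induced $2$-norm.

## V. Conclusion

Bounds on the $d$-step Hankel singular values at every instant guarantee exponential Riccati contraction, with no further condition on the state matrices. The guaranteed exponent involves a squared gain of order $b^2\min\{n,\log d\}^2$. Stationary examples show that its leading constant is optimal as $n$, $d$ and $b/a$ grow. The leading constant at a fixed ratio $b/a$ is not determined here in general, and neither is the order when $a=b$ exactly.

## References

[1] J. Sun and M. Cantoni, "On Riccati contraction in time-varying linear-quadratic control," arXiv:2305.06003, 2023.

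[2] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[3] B. C. Levy and M. Zorzi, "A contraction analysis of the convergence of risk-sensitive filters," *SIAM J. Control Optim.*, vol. 54, 2016.

[4] "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026, App. D.4.2.

[5] C. Liverani and M. P. Wojtkowski, "Generalization of the Hilbert metric to the space of positive definite matrices," *Pacific J. Math.*, vol. 166, 1994.

[6] H. Lee and Y. Lim, "Invariant metrics, contractions and nonlinear matrix equations," *Nonlinearity*, vol. 21, 2008.

[7] K. L. Hitz, T. E. Fortmann, and B. D. O. Anderson, "A note on bounds on solutions of the Riccati equation," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[8] A. N. Bishop and P. Del Moral, "On the stability of Kalman–Bucy diffusion processes," *SIAM J. Control Optim.*, vol. 55, 2017; updated as arXiv:1610.04686.

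[9] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[10] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727, 2015.

[11] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," in *Proc. IEEE Conf. Decision and Control*, 1984.

[12] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[13] S. Lall and C. Beck, "Error-bounds for balanced model-reduction of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[14] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[15] A. Culiuc and S. Treil, "The Carleson embedding theorem with matrix weights," *Int. Math. Res. Not.*, 2019.

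[16] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.

[17] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, 1972.

[18] A. Pushnitski and A. Sobolev, "Hankel operators with band spectra and elliptic functions," preprint, 2023.

[19] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[20] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, vol. 21, 1913.

[21] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press, 1927, ch. 22.

[22] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995, ch. 4.

## Appendix A. Proof of Proposition 3

By scaling, take $b=1$. Two estimates are proved:
$$\|\Delta\|_2\le\pi^{-1}\log d+2, \tag{13}$$
$$\|\Delta\|_2\le h+O(n^{1/3}). \tag{14}$$
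Together they suffice. If $n\le(\log d)^{3/2}$, then $n^{1/3}=O(\sqrt h)$ by (8), and (14) applies. Otherwise, (8) gives $\log d=O(h)$ and
$$\pi^{-1}\log d-h\le(\log d)^2/(2\pi^2n)=O(\sqrt h),$$
and (13) applies.

**Step 1: proof of (13).** This step adapts Landau's argument [20]. The Taylor coefficients $\ell_i=4^{-i}\binom{2i}{i}$ of $(1-z)^{-1/2}$ satisfy $\sum_{i=0}^N\ell_i\ell_{N-i}=1$ for every $N$. So, for unit vectors $u$ and $y$,
$$y'\Delta u=\sum_{k=1}^{d-1}\ \sum_{i\ge k>l}(\ell_{i-k}y_i)'\Delta_{il}(\ell_{k-1-l}u_l).$$
Each inner sum is a bilinear form of the corner $J_k$, which has norm at most one. The Cauchy–Schwarz inequality in $k$ bounds the total by $\sum_{i=0}^{d-2}\ell_i^2$. Since $\ell_i^2\le1/(\pi i)$ for $i\ge1$, (13) follows.

**Step 2: an auxiliary measure.** Let $K,E$ be the complete elliptic integrals of modulus $\kappa$, and $K_c,E_c$ those of modulus $\sqrt{1-\kappa^2}$. Choose $\kappa\in(0,1)$ such that $\pi K/K_c=(\log d)/(2n)$. The identities of Jacobi and Legendre [21] state that
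$$\theta(\pi K/K_c)=2K_c/\pi,\qquad EK_c+E_cK-KK_c=\pi/2.$$
In particular, $h=\pi n/K_c$. Define a measure $\mu$ on $[\kappa,1]$ and a number $\alpha$ by
$$\mathrm d\mu(s):=\frac2\pi\sqrt{\frac{s^2-\kappa^2}{1-s^2}}\,\mathrm ds,\qquad\alpha:=2\int_0^\kappa\sqrt{\frac{\kappa^2-s^2}{1-s^2}}\,\mathrm ds.$$
The substitution $s=\kappa\sin\phi$ gives $\alpha=2(E-(1-\kappa^2)K)$. The substitution $s^2=1-(1-\kappa^2)\sin^2\phi$ gives the total mass $|\mu|=\frac2\pi(E_c-\kappa^2K_c)$. Consequently,
$$n\alpha+\tfrac12|\mu|\log d=\frac{2n}{K_c}(EK_c+E_cK-KK_c)=h. \tag{15}$$

Let $g(z,w):=\log|(z-\bar w)/(z-w)|$ be the Green function of the upper half-plane, and put $U(w):=\int g(w,\mathrm i/s)\,\mathrm d\mu(s)$. The function $U$ is continuous, vanishes on $\mathbb R\cup\{\infty\}$, and is harmonic off the segment $\mathrm i[1,1/\kappa]$.

For $\zeta\notin\pm[\kappa,1]$, a residue calculation in the variable $s^2$ gives
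$$\int\frac{2s}{s^2-\zeta^2}\,\mathrm d\mu(s)=2-2\sqrt{\frac{\kappa^2-\zeta^2}{1-\zeta^2}}.$$
Integrate this from $0$ to $\sigma\in(0,1]$ along the upper side of the real axis, and take real parts. The left side becomes $U(\mathrm i/\sigma)$. On the right side, the square root is imaginary on $(\kappa,1)$. Hence
$$0\le2\sigma-U(\mathrm i/\sigma)\le\alpha,\qquad0<\sigma\le1. \tag{16}$$

**Step 3: growth of $F$ near the origin.** Put $\varrho:=n^{-1/3}/2$. Fix $z$ with $|z|\le\varrho$ and $y:=\operatorname{Im}z>0$. For $0<\sigma\le1$, one has $g(z,\mathrm i/\sigma)=2\operatorname{Im}\arctan(\sigma z)$. Integrating the derivative of $\arctan$ vertically from the real axis gives
$$|g(z,\mathrm i/\sigma)-2\sigma y|\le4\varrho^2\sigma y.$$
Let $\hat y:=(1-2\varrho^2)y$ and $q(w):=g(z,w)-\hat y\,U(w)$. By (16),
$$0\le q(\mathrm i/\sigma)\le(\alpha+8\varrho^2)\,y,\qquad 0<\sigma\le1.$$
The function $q$ is superharmonic off the segment and vanishes on $\mathbb R\cup\{\infty\}$. By the minimum principle, $q\ge0$ throughout the half-plane.

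Fix $k$, let $\sigma_j$ be as in (5), and put $v:=\frac12\log(1+d|F_k|^2)$. Let $\mathcal B$ be the Blaschke product with zeros $\mathrm i/\sigma_j$. Then
$$v-\sum_jg(\cdot,\mathrm i/\sigma_j)=\log\big|(\mathcal B,\sqrt d\,\mathcal BF_k)\big|.$$
This is subharmonic in the half-plane, with continuous boundary values $v$. Its Riesz representation [22] gives
$$v=\bar v+\sum_jg(\cdot,\mathrm i/\sigma_j)-\int g(\cdot,w)\,\mathrm d\nu(w),$$
where $\nu$ is a non-negative measure and $\bar v\ge0$ is the Poisson integral of $v|_{\mathbb R}$.

Evaluate this identity at $z$, and subtract $\hat y$ times its $\mu$-integral over the points $\mathrm i/s$. There are at most $n$ values $\sigma_j$, so
$$v(z)-\hat y\int v(\mathrm i/s)\,\mathrm d\mu(s)\le\bar v(z)+\sum_jq(\mathrm i/\sigma_j)-\int q\,\mathrm d\nu\le\bar v(z)+n(\alpha+8\varrho^2)y. \tag{17}$$

By (5), $|F_k(\mathrm i/s)|\le\sum_j|s-\sigma_j|^{-1}$. Therefore,
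$$v(\mathrm i/s)\le\tfrac12\log d+4\log\Big(1+\sum_j|s-\sigma_j|^{-1/4}\Big).$$
The measure $\mu$ is dominated by the probability measure $\frac2\pi(1-s^2)^{-1/2}\,\mathrm ds$ on $[0,1]$. By Hölder's inequality with exponents $3$ and $3/2$, the integral of $|s-\sigma_j|^{-1/4}$ against the latter is $O(1)$. Jensen's inequality then yields
$$\int v(\mathrm i/s)\,\mathrm d\mu(s)\le\tfrac12|\mu|\log d+4\log(1+O(n)).$$
With (15) and (17), this gives $v(z)\le\bar v(z)+\tau y$, where $\tau=h+O(n^{1/3})$ does not depend on $k$, $u$ or $z$.

Let $\mathcal P_z$ be the Poisson probability measure on $\mathbb R$ for the point $z$. Another use of Jensen's inequality gives
$$d\,|F_k(z)|^2\le e^{2v(z)}\le e^{2\tau y}\int(1+d|F_k|^2)\,\mathrm d\mathcal P_z.$$
Sum over the $d$ values of $k$, and apply Lemma 3. Since $F$ has real coefficients, the result extends to the lower half-plane:
$$|F(z)|\le\sqrt2\,e^{\tau|\operatorname{Im}z|},\qquad|z|\le\varrho. \tag{18}$$

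**Step 4: proof of (14).** Increase $\tau$ by at most $\pi/\varrho$, so that $\tau\varrho\in\pi\mathbb N$. On the circle $|z|=\varrho$, the point $\tau z$ is then at distance at least $\pi/2$ from the zeros of the cosine. So $e^{\tau|\operatorname{Im}z|}/|\cos\tau z|=O(1)$ there. By (18), the integral of $F(z)/(z^2\cos\tau z)$ around this circle is $O(1/\varrho)$.

The residue at the origin is $\dot F(0)=\Delta u$. The other poles inside the circle are among the real points $z_l=(l+\frac12)\pi/\tau$. By Lemma 3, their residues have norm at most $1/(\tau z_l^2)$. Hence
$$|\Delta u|\le\sum_{l\in\mathbb Z}\frac{\tau}{\pi^2(l+\frac12)^2}+O(1/\varrho)=\tau+O(n^{1/3}).$$
This proves (14). ∎

## Appendix B. Proof of Lemma 5

The hypotheses imply $d\ge\omega^2$, and $\omega\to\infty$ as $m/\omega\to0$. In Lemma 4, take
$$p_j=\frac{1-\epsilon_j}{1+\epsilon_j},\quad w_j=c_j(1-p_j^2)\quad(j\ge1),\qquad w_0=\frac{c_0}d,\qquad D=(1-\omega^{-1/2})S.$$
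For $j\ge1$, one has $\omega/d\le1-p_j\le2/\omega$ and $p_j\le e^{-2\omega/d}$. For large $\omega$,
$$-d\log r=d\operatorname{arsinh}\frac{w_0}{1+D^2}\le\frac{c_0}{1+D^2}\le\frac{S}{2D}\le1. \tag{19}$$
Thus $r>\max_{j\ge1}p_j$. Moreover, for $z\in\{r,1/r\}$, one has $z-p_j=(1-p_j)(1+O(1/\omega))$, and so
$$f(z)=\sum_{j\ge1}c_j(1+p_j)\big(1+O(1/\omega)\big)=S\big(1+O(1/\omega)\big).$$
In particular, $f(1/r)\ge D$ for large $\omega$, so Lemma 4 applies. The bound on $\lambda$ follows from (9) and (19).

By (10) and $c_0\le S$,
$$d(p_0-1)=-\frac{c_0}{1+S^2}+\frac{c_0(1+S)}{1+S^2}+o(1)=\eta+o(1),$$
where $0<\eta\le1$. Hence $A=I+o(1)$, and $p_0^k=O(1)$ for $0\le k<d$.

Both Gramians equal $\sum_{k=0}^{d-1}A^kBB'A^k=\Sigma^{1/2}[\phi_i'\phi_j]\Sigma^{1/2}$, where
$$\phi_0:=d^{-1/2}(p_0^k)_{k=0}^{d-1},\qquad\phi_j:=\sqrt{1-p_j^2}\,(p_j^k)_{k=0}^{d-1}\quad(j\ge1).$$
A Riemann sum gives $|\phi_0|^2=\psi+o(1)$. For $i,j\ge1$, geometric sums give
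$$\phi_0'\phi_j=O\big((d\epsilon_j)^{-1/2}\big)=O(\omega^{-1/2}),\qquad\phi_i'\phi_j=T_{ij}\big(1-(p_ip_j)^d\big)=T_{ij}+O(e^{-4\omega}).$$
So $[\phi_i'\phi_j]$ differs from $\psi\oplus T$ in norm by at most $o(1)+O(\sqrt{m/\omega})+O(me^{-4\omega})$, which tends to zero. ∎
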